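\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\mM}{\mathcal{M}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\top}{\mathsf{T}}

\title{When is a nudged state-space model a probabilistic model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nudging moves the state of a state-space model towards the current observation before the likelihood is evaluated. It has been interpreted as a change of model that increases the marginal likelihood. However, the new transition kernels depend on the data, so the new marginal likelihoods need not be proportional to the densities of any stochastic process. We call a nudging scheme coherent if they are, whatever the dynamics, and we classify the coherent schemes of the two standard types. With additive Gaussian noise, gradient nudging is coherent exactly when the sensor consists of linear readings and sine--cosine pairs. For exponential families with an arbitrary link of full rank, (clipped) gradient nudging is coherent exactly for linear Gaussian and log-linear gamma observations. Relaxation of the mean towards a scalar observation is coherent exactly for the Gaussian, Poisson and binomial families, and we prove a multivariate version of this result. In the coherent cases the nudged filter is the optimal filter of an explicit model, and its normalised evidence yields a sequential test for misspecification. In published Lorenz 63 experiments, normalisation removes the apparent advantage of nudging over the true model and preserves its advantage over the misspecified ones.
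\end{abstract}

\section{Introduction}

\subsection{Nudged state-space models}

A state-space model (SSM) describes a hidden Markov chain $\{X_t\}_{t\ge0}$, with prior $\pi_0$ and kernels $K_t$, that is seen through observations $Y_t$ with conditional probability density function (pdf) $g(y_t|x_t)$. If the kernels are wrong, the filter may lose track of the signal. A common remedy, which comes from meteorology \cite{HA}, is to nudge the predicted state towards the new observation.

In a particle filter, the nudge can be compensated in the importance weights, and then the model is unchanged \cite{vL}. Akyildiz and M\'iguez \cite{AM} omitted this compensation and noted that the resulting algorithm targets a different model $\mM^\alpha$, whose kernels depend on the data. Gonz\'alez, Akyildiz, Crisan and M\'iguez \cite{GACM} proved that, for any fixed record, there are step sizes for which the evidence (or marginal likelihood) of $\mM^\alpha$ is at least that of the original model $\mM$. In their simulations, a nudged model with wrong parameters even outscores the model that generated the data. Del Moral and Gerber \cite{DG} have since bounded the distance between the nudged and the original filters, uniformly over time.

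\subsection{The evidence as a function of the data}

In \cite{AM,GACM,DG} the record is held fixed. Yet evidences are comparable because each of them, as a function of the record, is a pdf: a model can gain on some records only by losing on others. In $\mM^\alpha$, each observation is used once to move the state and again to score it, and the total mass is no longer one. This is harmless if the excess is a known constant. Otherwise $\mM^\alpha$ may not describe any process that could have produced the data. To our knowledge, it has not been asked which case occurs.

The double use of data is a familiar concern in model comparison (see the discussion of \cite{Aitkin}), and normalising a fitted likelihood is the idea behind normalised maximum likelihood \cite{Shtarkov}. The closest result that we know belongs to the latter theory. Bartlett et al.\ \cite{BGHHK} asked when sequential normalised maximum likelihood is exchangeable, and found the Gaussian, gamma and Tweedie-$3/2$ families. Like them, we expand an integral that has to be constant in order to obtain differential equations. The integral and the resulting families are different here.

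\subsection{Contributions}

We call a nudge \emph{coherent} if its total mass does not depend on the predicted state. Our findings are the following.
\begin{itemize}
\item Coherence is necessary and sufficient for $\mM^\alpha$ to describe a stochastic process for every choice of dynamics. The nudged filter is then an exact Bayesian filter (Proposition \ref{prop:crit}).
\item We classify the observation models for which the gradient nudging of \cite{GACM} is coherent, in any dimension, among nonlinear sensors in Gaussian noise (Theorem \ref{thm:gauss}) and among exponential families with a link of full rank (Theorem \ref{thm:glm}). In both classes, coherence forces a translation symmetry. Logistic models, for instance, are never coherent.
\item We classify the scalar exponential families for which relaxation of the mean is coherent (Theorem \ref{thm:scalar}). The Poisson and binomial families qualify, although they have no such symmetry. Theorem \ref{thm:multi} treats vector observations.
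\item We compute the normalising constants and apply them to the experiments of \cite{GACM}.
\end{itemize}

\subsection{Outline of the paper}

Section \ref{sec:back} describes the models and states the problem. The results are in Section \ref{sec:main}. Section \ref{sec:num} revisits the simulations of \cite{GACM}, and Section \ref{sec:conc} concludes. The classification theorems are proved in Appendices \ref{app:exp}--\ref{app:relax}.

\subsection{Summary of notation}

\begin{itemize}
\item $P_x$ is the law of an observation given the state $x$, $\E_x$ is the corresponding expectation, and $\mu(x)=\E_x[Y]$.
\item $\|\cdot\|$ is the Euclidean or operator norm, $D$ is the derivative, and $\partial_v$ is the derivative in the direction $v$. Smooth means $C^\infty$.
\item $O(\gamma^\infty)$ denotes a quantity that is $O(\gamma^n)$ for every $n$ as $\gamma\downarrow0$.
\end{itemize}

\section{Background and problem statement}\label{sec:back}

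\subsection{The nudged model}

Let $\mM=(\pi_0,K,g)$ be an SSM with open state space $\mX\subseteq\R^{d_x}$ and observations in $\R^d$, where $g(\cdot|x)>0$ is a pdf with respect to a $\sigma$-finite measure $\lambda$. A \emph{nudge} is a measurable map $(x,y)\mapsto\alpha(x,y)\in\mX$. Following \cite{AM,GACM}, the model $\mM^\alpha$ replaces $K_t(x_{t-1},\cdot)$ by its image under $\alpha(\cdot,y_t)$. Its evidence is
\begin{equation}\label{eq:evid}
p_T(y_{1:T}|\mM^\alpha)=\int\pi_0(\sd x_0)\prod_{t=1}^T K_t(x_{t-1},\sd\hat x_t)\,g(y_t|x_t),
\qquad x_t:=\alpha(\hat x_t,y_t).
\end{equation}
The nudged filter $\pi_T^\alpha$ is the law of $x_T$ under the measure integrated in \eqref{eq:evid}, normalised to be a probability.

\subsection{Exponential families}

For the classification results we take
\begin{equation}\label{eq:nef}
g(y|x)=\exp\{\eta(x)^\top y-\kappa(\eta(x))\},\qquad \kappa(\eta)=\log\int e^{\eta^\top y}\lambda(\sd y),
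\end{equation}
with a smooth \emph{link} $\eta:\mX\to\Theta:=\{\kappa<\infty\}$. The family is always assumed to be regular: $\Theta$ is open and nonempty, and $\lambda$ is not concentrated on an affine hyperplane.

We use the following standard facts \cite{BN,Morris}. The map $\nabla\kappa$ is an analytic diffeomorphism from $\Theta$ onto the interior $\sM$ of the convex hull of the support of $\lambda$, and $\|\nabla\kappa\|\to\infty$ at every boundary point of $\Theta$. The covariance matrix $\nabla^2\kappa$, written as a function of the mean $m\in\sM$, is the \emph{variance function} $V(m)$. Its restriction to any open set determines the family. If $V$ is block diagonal on an open set, then $\kappa$ is additive over the blocks and the family is a product of regular families.

\subsection{Problem statement}

We seek the pairs $(g,\alpha)$ for which, whatever $\pi_0$ and $K$ may be, the functions \eqref{eq:evid} are proportional to the finite-dimensional pdfs of an observation process. The dynamics are left arbitrary because they are the part of the model that is not trusted. Step sizes are chosen before the data are seen, as in the experiments of \cite{AM,GACM}.

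\section{Coherent nudging schemes}\label{sec:main}

\subsection{Coherence}

\begin{definition}
The \emph{mass} of a nudge $\alpha$ is the function
\begin{equation}\label{eq:mass}
Z(x):=\int g(y|\alpha(x,y))\,\lambda(\sd y)=\E_x\left[\frac{g(Y|\alpha(x,Y))}{g(Y|x)}\right].
\end{equation}
The nudge is \emph{coherent} if $Z$ equals a finite constant $c$. A family $\{\alpha_\gamma\}$, with masses $Z_\gamma$, is coherent if $Z_\gamma\equiv c(\gamma)<\infty$ for all sufficiently small step sizes $\gamma>0$.
\end{definition}

A nudge that never lowers the likelihood, and raises it with positive probability, has $Z>1$.

\begin{proposition}\label{prop:crit}
Assume that $y\mapsto\alpha(x^\circ,y)$ is not $\lambda$-a.e.\ constant for some $x^\circ\in\mX$. The following are equivalent.
\begin{enumerate}[i)]
\item The nudge $\alpha$ is coherent.
\item For every $(\pi_0,K)$ there is a process $\{Y_t\}_{t\ge1}$ such that, for all $T$, the pdf of $Y_{1:T}$ is proportional to $p_T(\cdot|\mM^\alpha)$.
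\end{enumerate}
In that case, $c^{-T}p_T(\cdot|\mM^\alpha)$ is the pdf of $Y_{1:T}$, and $\pi_T^\alpha$ is the law of $X_T$ given $Y_{1:T}$, in the model with $X_0\sim\pi_0$ and
\begin{equation}\label{eq:gen}
\hat X_t\sim K_t(X_{t-1},\cdot),\qquad Y_t\sim c^{-1}g(y|\alpha(\hat X_t,y))\lambda(\sd y),\qquad X_t=\alpha(\hat X_t,Y_t).
\end{equation}
\end{proposition}

\begin{proof}
If i) holds, then \eqref{eq:gen} is well defined. Comparing its joint law with \eqref{eq:evid} gives ii) and the last assertion.

Assume ii). Taking $K_1\equiv\delta_x$ and $T=1$ shows that $Z(x)<\infty$. Choose a continuous $\varphi:\mX\to[0,1]$ such that $q(y):=\varphi(\alpha(x^\circ,y))$ is not a.e.\ constant. Given $a,b\in\mX$, let $K_1\equiv\delta_{x^\circ}$ and $K_2(x,\cdot)=\varphi(x)\delta_a+(1-\varphi(x))\delta_b$. Then
\[
\int p_2(y_{1:2}|\mM^\alpha)\lambda(\sd y_2)=p_1(y_1|\mM^\alpha)\,[q(y_1)Z(a)+(1-q(y_1))Z(b)].
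\]
The bracket must be a.e.\ constant, hence $Z(a)=Z(b)$.
\end{proof}

Model \eqref{eq:gen} is an SSM in the wider sense that allows dependence between the state and observation noises. Since it is a probabilistic model, it can be compared with $\mM$.

\begin{corollary}\label{cor:test}
Let $\alpha$ be coherent and let $B_t:=c^{-t}p_t(Y_{1:t}|\mM^\alpha)/p_t(Y_{1:t}|\mM)$. If the data are generated by $\mM$, then $\E[\log B_t]\le0$ and $\mathbb P(\sup_tB_t\ge1/\epsilon)\le\epsilon$ for every $\epsilon>0$.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:crit}, $B_t$ is a likelihood-ratio martingale with mean one. Apply the inequalities of Jensen and Ville.
\end{proof}

\begin{remark}
Whenever $Z$ is finite, one can obtain a probabilistic model by dividing the weight at time $t$ by $Z(\hat x_t)$. In general this changes the filter and requires an integral for each particle. Coherence means that the algorithm needs no change.
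\end{remark}

\subsection{Gradient nudging}

Let $\mX=\R^{d_x}$, let $g$ be as in \eqref{eq:nef}, and consider
\begin{equation}\label{eq:grad}
\alpha_\gamma(x,y)=x+\big[\gamma H\nabla_x\log g(y|x)\big]_r ,
\end{equation}
where $H$ is symmetric and positive definite, and $[\cdot]_r$ is the projection onto the ball of a fixed radius $r\in(0,\infty]$. The map of \cite{GACM} has $H=I$ and $r=\infty$. A linear change of state coordinates turns an ordinary gradient step into one with $H\ne I$, and these coordinates are arbitrary. We therefore say that \emph{gradient nudging is coherent} if the family \eqref{eq:grad} is coherent for every $H$. For $d_x=1$ it suffices to take $H=1$.

An outlier can produce an arbitrarily long step. We control such steps as follows.

\begin{assumption}\label{ass}
At least one of these conditions holds.
\begin{enumerate}[i)]
\item The step is clipped, i.e., $r<\infty$.
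\item The support of $\lambda$ is bounded.
\item $P_x=\mN(f(x),R)$ with $f$ Lipschitz.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:gauss}
Let $P_x=\mN(f(x),R)$, with $f$ smooth and $R$ positive definite, and let Assumption \ref{ass} hold. Gradient nudging is coherent if and only if, up to a rigid motion of $\R^d$,
\begin{equation}\label{eq:screw}
R^{-1/2}f(x)=\big(Cx,\ \rho_1\cos\omega_1^\top x,\ \rho_1\sin\omega_1^\top x,\ \dots,\ \rho_p\cos\omega_p^\top x,\ \rho_p\sin\omega_p^\top x\big)
\end{equation}
for some $0\le p\le d/2$, $C\in\R^{(d-2p)\times d_x}$, $\rho_j>0$ and $\omega_j\in\R^{d_x}$.
\end{theorem}

\begin{theorem}\label{thm:glm}
Let Assumption \ref{ass} hold and let $D\eta$ have rank $d$ at some point. Gradient nudging is coherent if and only if, after an invertible affine transformation of $Y$, the components $Y^1,\dots,Y^d$ are independent under every $P_x$ and each of them is either
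\begin{enumerate}[i)]
\item Gaussian, with unit variance and mean $b_i^\top x$, or
\item gamma, with fixed shape and mean $\exp\{b_i^\top x\}$,
\end{enumerate}
where $b_1,\dots,b_d\in\R^{d_x}$ are linearly independent.
\end{theorem}

The proofs are in Appendix \ref{app:grad}. In every model of the two lists, a translation of the state can be undone by an affine map of the observation, and this makes $Z_\gamma$ constant. The symmetric models themselves are classical: the maps \eqref{eq:screw} are the screw functions of von Neumann and Schoenberg \cite{vNS}, and the Gaussian and log-gamma laws are the one-parameter exponential families of location type \cite{Ferguson}. The content of the theorems is that coherence implies the symmetry.

\begin{remark}
To first order, $Z_\gamma(x)=1+\gamma\tr(H\mathcal I(x))+O(\gamma^2)$, where $\mathcal I$ is the Fisher information matrix. Thus the evidence \eqref{eq:evid} gives extra mass to dynamics that keep the state where the sensor is informative. A variance-stabilising link removes this effect at first order. By Theorem \ref{thm:glm}, no link of full rank removes it altogether for discrete observations.
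\end{remark}

\begin{remark}
The stochastic volatility model $P_x=\mN(0,e^x)$ lies outside the assumptions of \cite[Section 3.4]{GACM}, but it is coherent, because $Y^2$ is gamma with mean $e^x$. It needs no clipping. With $H=1$ and $\delta(u)=\gamma(u^2-1)/2$, the substitution $y=e^{x/2}u$ gives
$Z_\gamma(x)=(2\pi)^{-1/2}\int\exp\{-\tfrac12\delta(u)-\tfrac12u^2e^{-\delta(u)}\}\,\sd u<\infty$.
\end{remark}

\subsection{Nudging by relaxation}

Now let the state be the mean of the observation, i.e., $\mX=\sM$ and $\eta=(\nabla\kappa)^{-1}$. Unobserved coordinates that are not nudged can be appended without any change. The classical relaxation step is
\begin{equation}\label{eq:relax}
\alpha_\gamma(x,y)=x+\gamma(y-x),\qquad0<\gamma<1.
\end{equation}
It stays in $\sM$, and it is a natural-gradient step because $y-x=V(x)\nabla_x\log g(y|x)$. It raises the likelihood for every $y\ne x$, since
\begin{equation}\label{eq:mono}
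\frac{\sd}{\sd\gamma}\log g(y|\alpha_\gamma(x,y))=(1-\gamma)(y-x)^\top V(\alpha_\gamma(x,y))^{-1}(y-x)>0 .
\end{equation}
No clipping or tail assumption is made in this subsection.

\begin{theorem}\label{thm:scalar}
Let $d=1$. Relaxation is coherent if and only if the family is an affine image of a Gaussian, Poisson or binomial family. In that case, for all $\gamma\in(0,1)$,
\[
c(\gamma)=\frac1{1-\gamma}\quad\text{(Gaussian, Poisson)},\qquad
c(\gamma)=\sum_{k=0}^n\frac{n!}{(n-k)!}\Big(\frac\gamma n\Big)^k\quad\text{(binomial, $n$ trials)}.
\]
\end{theorem}

Masses multiply over conditionally independent sensors, so Theorem \ref{thm:scalar} also settles the case of independent components. For dependent components we consider gain matrices, i.e., steps $x+\gamma H(y-x)$ with $H\in\R^{d\times d}$. Such a step may leave $\sM$ when $y$ is large. However, the short steps contribute $1+\gamma\tr H+\gamma^2a_2(x;H)+O(\gamma^3)$ to the mass, where (see Appendix \ref{app:exp})
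\begin{equation}\label{eq:a2}
2a_2(x;H)=(\tr H)^2+\tr(H^2)+\sum_{i,j,k,l}H_{ik}H_{jl}\,\partial_i\partial_jV_{kl}(x).
\end{equation}

\begin{theorem}\label{thm:multi}
For any $d\ge1$, the following are equivalent.
\begin{enumerate}[i)]
\item Relaxation is coherent, and $a_2(\cdot\,;H)$ is constant for every $H$.
\item $Z_\gamma(x)<\infty$ for some $x\in\sM$ and $\gamma\in(0,1)$, and $a_2(\cdot\,;H)$ is constant for every $H$.
\item The family is an affine image of a product of Gaussian, Poisson and multinomial families.
\end{enumerate}
In that case $Z_\gamma$ is constant for all $\gamma\in(0,1)$. Each scalar Gaussian or Poisson factor contributes $(1-\gamma)^{-1}$ to this constant, and a multinomial factor with $n$ trials and $q+1$ categories contributes
\begin{equation}\label{eq:cmult}
\sum_{k=0}^n\binom{k+q-1}{k}\frac{n!}{(n-k)!}\Big(\frac\gamma n\Big)^k .
\end{equation}
\end{theorem}

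Both theorems are proved in Appendix \ref{app:relax}.

\begin{remark}
For $d=1$, the coefficient \eqref{eq:a2} is constant for all six families with quadratic variance found by Morris \cite{Morris}. Three of them (gamma, negative binomial and hyperbolic secant) fail for a global reason: their mass is infinite for every $x$ and every $\gamma\in(0,1)$.
\end{remark}

\begin{remark}\label{rem:open}
For $H=I$, constancy of \eqref{eq:a2} reads $\sum_{i,j}\partial_i\partial_jV_{ij}=\text{const}$. This is Abreu's equation for toric metrics of constant scalar curvature \cite{Abreu}; for scalar families with finite support it was studied by Molitor \cite{Molitor}. We have not shown that the condition on general $H$ can be dropped from i) when $d\ge2$ and the components are dependent.
\end{remark}

\subsection{Linear and Gaussian observations}\label{sec:lin}

Let $P_x=\mN(Cx,R)$, with arbitrary kernels $K_t$, and use \eqref{eq:grad} with $H=I$ and $r=\infty$. Then $y-C\alpha_\gamma(x,y)=F(y-Cx)$, where $F:=I-\gamma CC^\top R^{-1}$. If $F$ is invertible, a change of variables yields
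\begin{equation}\label{eq:clin}
c(\gamma)=|\det F|^{-1},
\end{equation}
and model \eqref{eq:gen} becomes
\[
X_t=\hat X_t+\gamma C^\top R^{-1}F^{-1}U_t,\qquad Y_t=CX_t+U_t,
\]
with $U_t\sim\mN(0,R)$ independent of $\hat X_t$ and the past. Hence, nudging amounts to assuming that the observation noise also drives the state. The degenerate step size that \cite{GACM} advise against makes $F$ singular, and its mass is infinite.

\section{The Lorenz 63 simulations revisited}\label{sec:num}

The Lorenz 63 experiments in \cite[Section 4.2]{GACM} fit Section \ref{sec:lin}. They observe one or two coordinates with unit noise variance, and use $\gamma=0.8$ and $T=500$. By \eqref{eq:clin}, $T\log c=500\,d\log5$. Table \ref{tab} subtracts this quantity from the reported values. We have run no new simulations.

\begin{table}[h]
\centering
\begin{tabular}{lrrrr}
\toprule
Parameters & $\mM$ & $\mM^\alpha$ & $T\log c$ & $\mM^\alpha$, normalised\\
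\midrule
True ($d=1$) & $-370.4$ & $-23.1$ & $804.7$ & $-827.8$\\
One perturbed ($d=1$) & $-2.50\times10^4$ & $-114.7$ & $804.7$ & $-919.4$\\
All doubled ($d=2$) & $-1.34\times10^5$ & $-1296.1$ & $1609.4$ & $-2905.5$\\
\bottomrule
\end{tabular}
\caption{Mean log-evidences. The columns $\mM$ and $\mM^\alpha$ are taken from \cite[Table 1]{GACM}.}
\label{tab}
\end{table}

With the true parameters, a gain of $347$ becomes a loss of $457$, in agreement with Corollary \ref{cor:test}. The true model also regains its lead over the nudged model with a perturbed parameter. On the other hand, the gains of the two misspecified models remain above $2.4\times10^4$ and $1.3\times10^5$. The main practical conclusion of \cite{GACM}, that nudging compensates for wrong dynamics, therefore survives normalisation in these experiments.

\section{Conclusions}\label{sec:conc}

A nudged SSM describes an observation process, for all dynamics, exactly when the mass of the nudge is constant. In the two classes studied, gradient nudging has this property only through a translation symmetry. Relaxation also has it for Poisson and multinomial data, which is a reason to prefer it for counts and categories. When the mass is constant, the filter needs no correction, but $T\log c$ should be subtracted from the log-evidence before models are compared. Our results do not cover the case in Remark \ref{rem:open}, or the necessity of symmetry for unclipped gradient steps outside Assumption \ref{ass}.

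\appendix

\section{Expansion of the mass}\label{app:exp}

Fix $x\in\mX$ and a matrix $G$, and let $S(y)=G(y-\mu(x))$. Gradient nudging has $G=HD\eta(x)^\top$, and relaxation with gain $H$ has $G=H$. Define
\begin{equation}\label{eq:ak}
a_k(x;H):=\frac1{k!}\int D_x^kg(y|x)[S(y),\dots,S(y)]\,\lambda(\sd y).
\end{equation}

\begin{lemma}\label{lem:exp}
If the closed ball $\mathsf B$ of radius $\epsilon>0$ around $x$ lies in $\mX$ then, for every $n$,
\[
\int_{\gamma\|S\|\le\epsilon}g(y|x+\gamma S(y))\,\lambda(\sd y)=\sum_{k=0}^n a_k(x;H)\gamma^k+O(\gamma^{n+1}).
\]
\end{lemma}

\begin{proof}
The compact set $\eta(\mathsf B)$ lies in the convex hull of finitely many points $\eta_j\in\Theta$. Hence, for each $k\ge0$,
\begin{equation}\label{eq:env}
\sup_{x'\in\mathsf B}\|D_x^kg(y|x')\|\le C_k(1+\|y\|)^k\sum_je^{\eta_j^\top y},
\end{equation}
and the right-hand side has moments of all orders with respect to $\lambda$. Apply Taylor's formula on $\{\gamma\|S\|\le\epsilon\}$. The remainder integrates to $O(\gamma^{n+1})$. By Markov's inequality, extending the integral of each Taylor term to all $y$ costs $O(\gamma^\infty)$.
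\end{proof}

Suppose that, for every $x$, the \emph{long steps} $\{\gamma\|S\|>\epsilon\}$ contribute $O(\gamma^\infty)$ to the mass. Then $\sum_ka_k\gamma^k$ is the asymptotic expansion of $Z_\gamma(x)$, and coherence implies that each $a_k$ is constant in $x$.

The bound \eqref{eq:env} also justifies differentiation under the integral sign. For relaxation, this gives
\[
2a_2(x;H)=\sum_{i,j,k,l}H_{ik}H_{jl}\frac{\partial^2}{\partial m_i\partial m_j}\big[V_{kl}(m)+(m-x)_k(m-x)_l\big]_{m=x},
\]
which is \eqref{eq:a2}.

\section{Proofs of Theorems \ref{thm:gauss} and \ref{thm:glm}}\label{app:grad}

\subsection{Preliminary results}

\begin{lemma}\label{lem:line}
Under Assumption \ref{ass}, $Z_\gamma(x)$ is finite for small $\gamma$. If, in addition, gradient nudging is coherent then, for every $v\in\R^{d_x}$ and $k\ge1$, the quantity
\[
b_k(x;v):=\frac1{k!}\frac{\sd^k}{\sd t^k}\Big|_{t=0}\E_{x+tv}\big[(\partial_v\log g(Y|x))^k\big]
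\]
does not depend on $x$.
\end{lemma}

\begin{proof}
Take $\epsilon<r$. We check that the long steps contribute $O(\gamma^\infty)$. In case i) of Assumption \ref{ass}, use \eqref{eq:env} on the ball of radius $r$ and Markov's inequality. In case ii) there are no long steps for small $\gamma$. In case iii) we may take $R=I$. If $L$ is the Lipschitz constant of $f$ and $\gamma\|H\|L^2\le1/2$, then $\|y-f(\alpha_\gamma(x,y))\|\ge\|y-f(x)\|/2$, so the contribution is bounded by a Gaussian tail.

Finiteness follows, and coherence makes $a_k(x;H)$ independent of $x$ for every positive definite $H$. Since $a_k$ is a polynomial in $H$, this remains true for $H=vv^\top$. For that matrix, $S=v\,\partial_v\log g(y|x)$ and \eqref{eq:ak} equals $b_k(x;v)$.
\end{proof}

\begin{lemma}\label{lem:sym}
Let Assumption \ref{ass} hold. Suppose that for each $h\in\R^{d_x}$ there is an affine bijection $U_h$ of $\R^d$ that maps $P_x$ to $P_{x+h}$ for all $x$. Then gradient nudging is coherent.
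\end{lemma}

\begin{proof}
Bijections preserve likelihood ratios, so $g(U_hy|x'+h)/g(U_hy|x+h)=g(y|x')/g(y|x)$ on the support of $\lambda$. Differentiating in $x'$ gives $\alpha_\gamma(x+h,U_hy)=\alpha_\gamma(x,y)+h$. By \eqref{eq:mass}, $Z_\gamma(x+h)=Z_\gamma(x)$, and this is finite for small $\gamma$ by Lemma \ref{lem:line}.
\end{proof}

Lemma \ref{lem:sym} proves sufficiency in both theorems: $U_h$ shifts the linear Gaussian components, rotates the sine--cosine pairs and rescales the gamma components. In the rest of this appendix we assume coherence and prove necessity.

\subsection{Proof of Theorem \ref{thm:gauss}}

We may take $R=I$. Fix $v$ and put $\Gamma_{ij}(x):=(\partial_v^if(x))^\top\partial_v^jf(x)$ for $i,j\ge1$. Under $P_{x+tv}$, the variable $\partial_v\log g(Y|x)=(\partial_vf(x))^\top(Y-f(x))$ is Gaussian with variance $\Gamma_{11}(x)$ and mean
\[
\phi(t)=(\partial_vf(x))^\top(f(x+tv)-f(x)),\qquad\text{where }\phi(0)=0,\quad\phi^{(j)}(0)=\Gamma_{1j}(x).
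\]

We claim that every $\Gamma_{ij}$ is constant on $\R^{d_x}$. First, $\Gamma_{11}=b_1$ is constant. If it is zero, then $\partial_vf\equiv0$ and the claim holds, so let $\Gamma_{11}>0$. Assume the claim for $i+j\le n$, where $n\ge2$. For $i+j=n$ we have $0=\partial_v\Gamma_{ij}=\Gamma_{i+1,j}+\Gamma_{i,j+1}$, hence
\[
\Gamma_{i,n+1-i}=(-1)^{i-1}\Gamma_{1n},\qquad i=1,\dots,n.
\]
If $n$ is even, the case $i=n$ gives $\Gamma_{1n}=0$. If $n$ is odd, let $W\sim\mN(0,\Gamma_{11})$. Then $b_n$ is the Taylor coefficient of $t^n$ in $\sum_j\binom nj\E[W^{n-j}]\phi(t)^j$. The term $j=1$ contributes a positive constant times $\Gamma_{1n}$. The terms $j\ge2$ involve only the constants $\Gamma_{1l}$ with $l<n$. Therefore $\Gamma_{1n}$ is constant, and the claim follows by induction.

The constant Gram matrix $(\Gamma_{ij})_{i,j\le d+1}$ is singular. A null vector gives a nontrivial linear differential equation with constant coefficients for $t\mapsto f(x+tv)$, so this function is entire. Consequently,
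\[
\|f(x+v)-f(x)\|^2=\sum_{i,j\ge1}\frac{\Gamma_{ij}}{i!\,j!}
\]
does not depend on $x$.

Since $v$ is arbitrary, the map $f(x)\mapsto f(x+h)$ is well defined and preserves distances. It extends uniquely to an isometry $U_h$ of the affine hull of the range of $f$, and $h\mapsto U_h$ is a continuous homomorphism. The linear parts of the $U_h$ form a connected abelian group of orthogonal maps. Hence the hull splits orthogonally into a subspace where $U_h$ is a translation, linear in $h$, and planes where its linear part is a rotation by an angle $\omega_j^\top h$, with $\omega_j\ne0$. In each plane, some $U_h$ has a unique fixed point, and by commutativity all of them fix it. The identity $f(x)=U_xf(0)$ now gives \eqref{eq:screw}. \qed

\subsection{Proof of Theorem \ref{thm:glm}}

\emph{First order.} We have $b_1(x;v)=v^\top\mathcal I(x)v$, where $\mathcal I=D\eta^\top VD\eta$. Thus $\mathcal I$ is constant, and $\mathcal I=Q^\top Q$ for a $d\times d_x$ matrix $Q$ of rank $d$. Since $\ker D\eta(x)=\ker Q$ for all $x$, the link is a function of $Qx$. Taking $Qx$ as the state preserves the conclusion of Lemma \ref{lem:line}, so we may assume $d_x=d$ and $\mathcal I=I$.

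Regard $V$ as a function of $x$ and let $J:=D\mu=VD\eta$. Then $D\eta^\top J=I$ and $V=JJ^\top$. Define the symmetric tensor $A_{abc}:=D^3\kappa[\partial_a\eta,\partial_b\eta,\partial_c\eta]$ and the symmetric matrices $A_a:=(A_{abc})_{b,c}$, so that $\partial_aV=JA_aJ^\top$. The array $(J^{-1}\partial_aJ-\frac12A_a)_{cb}$ is symmetric in $(a,b)$, because $J=D\mu$. It is antisymmetric in $(b,c)$, as one sees by differentiating $V=JJ^\top$. An array with both properties is zero, hence
\begin{equation}\label{eq:J}
\partial_aJ=\tfrac12JA_a .
\end{equation}
It follows that $J^{-1}\partial_b\partial_aJ=\frac14A_bA_a+\frac12\partial_bA_a$, which must be symmetric in $(a,b)$. Separating symmetric and antisymmetric matrices, we obtain the usual equations of a flat Hessian metric (cf.\ \cite{Totaro}),
\[
A_aA_b=A_bA_a,\qquad\partial_bA_a=\partial_aA_b .
\]
Therefore $\partial_b\partial_aV=JN_{ab}J^\top$, where $N_{ab}:=\partial_bA_a+A_aA_b$, and the tensor $N_{abce}:=(N_{ab})_{ce}$ is fully symmetric.

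\emph{Second order.} Let $\xi=D\eta(x)v$, so that $\partial_v\log g(y|x)=\xi^\top(y-\mu(x))$ and $J(x)^\top\xi=v$. Under $P_{x+tv}$ this variable has second moment $\xi^\top V(x+tv)\xi+(\xi^\top(\mu(x+tv)-\mu(x)))^2$. Thus
\[
b_2(x;v)=\tfrac12N[v,v,v,v]+\|v\|^4,
\]
and $N$ is constant by polarisation. Differentiating the equation
\begin{equation}\label{eq:ric}
\partial_bA_a=N_{ab}-A_aA_b
\end{equation}
gives $\partial_c\partial_bA_a=-N_{ac}A_b-A_aN_{bc}+2A_aA_bA_c$. By symmetry in $(b,c)$, we get $N_{ac}A_b=N_{ab}A_c$. The array $(N_{ac}A_b)_{ij}$ is then symmetric in $(a,c,i)$, in $(b,j)$ and in $(b,c)$, hence in all five indices. In particular, $N_{ac}$ commutes with $A_b$. Differentiating this relation and using \eqref{eq:ric} shows that the matrices $N_{ab}$ also commute with each other.

Rotate the coordinates so that all the $N_{ab}$ and $A_a(0)$ are diagonal. Along any ray from the origin, \eqref{eq:ric} is an ordinary differential equation for $(A_1,\dots,A_d)$ that preserves diagonal matrices. So $A_a(x)$ is diagonal for all $x$ and, by symmetry, only the entries $A_{aaa}$ can be nonzero. By \eqref{eq:J}, the $a$th column of $J$ depends only on $x_a$ and has a fixed direction. After a linear transformation of $Y$, the matrix $J$ is diagonal with positive entries, and so is $V=JJ^\top$. The family is then a product of scalar families, and the law of $Y^a$ depends only on $x_a$.

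\emph{Third order.} Taking $v$ along a coordinate axis, we are reduced to $d=1$. Write $\tau=A_{111}$. Then $J'=\tau J/2$, $\tau'=N-\tau^2$, the variance of $Y$ is $J^2$, and its third cumulant is $\tau J^3$. With $\Delta(t)=\mu(x+t)-\mu(x)$,
\[
6\,b_3(x;1)=J(x)^{-3}\frac{\sd^3}{\sd t^3}\Big|_{t=0}\Big[(\tau J^3)(x+t)+3J(x+t)^2\Delta(t)+\Delta(t)^3\Big].
\]
The first three derivatives of $\tau J^3$ are $J^3$ times
\[
N+\tfrac12\tau^2,\qquad\tfrac52N\tau-\tfrac14\tau^3,\qquad\tfrac52N^2+\tfrac12N\tau^2+\tfrac38\tau^4 .
\]
Since $\Delta(0)=0$ and $\Delta'=J$, the other two terms contribute a polynomial in $\tau$ of degree at most two, with constant coefficients. Hence $b_3$ is a quartic polynomial in $\tau(x)$. As $b_3$ is constant and $\tau$ is continuous, $\tau$ is constant.

If $\tau=0$, the variance is constant and the mean is affine in $x$, which is case i). Otherwise $J\propto e^{\tau x/2}$, $\mu=\mu_0+2J/\tau$ and $V=\tau^2(\mu-\mu_0)^2/4$. Up to an affine map, this is the gamma family with shape $4/\tau^2$ and mean $e^{\tau x/2}$, which is case ii). \qed

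\section{Proofs of Theorems \ref{thm:scalar} and \ref{thm:multi}}\label{app:relax}

\subsection{Preliminary results}

The mass of \eqref{eq:relax} is unchanged by invertible affine transformations of $Y$, and it is multiplicative over products of families.

\begin{lemma}\label{lem:suff}
The Gaussian, Poisson and multinomial families have the constant masses stated in Theorem \ref{thm:multi}.
\end{lemma}

\begin{proof}
The Gaussian case is a change of variables. The Poisson case is Jensen's identity \cite{Jensen},
\[
\sum_{y=0}^\infty\frac{(a+\gamma y)^y}{y!}e^{-(a+\gamma y)}=\frac1{1-\gamma},\qquad a\ge0,\quad0\le\gamma<1,
\]
with $a=(1-\gamma)x$.

In the multinomial case, the support is $\{y\in\mathbb N_0^q:\sum_iy_i\le n\}$, and $Z_\gamma(x)$ is the trace of the stochastic matrix $\Pi(y,y')=P_{\alpha_\gamma(x,y)}(\{y'\})$. This is a Wright--Fisher matrix with mutation, and we triangularise it in the classical way \cite{Cannings}. The products of falling factorials $\prod_iy_i(y_i-1)\cdots(y_i-\beta_i+1)$, with $k=\sum_i\beta_i\le n$, form a basis of the functions on the support. The matrix $\Pi$ maps such a product to
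\[
\frac{n!}{(n-k)!\,n^k}\prod_i\big((1-\gamma)x_i+\gamma y_i\big)^{\beta_i}.
\]
This is $\frac{n!}{(n-k)!}(\gamma/n)^k$ times the same product, plus terms of lower degree. There are $\binom{k+q-1}k$ basis elements of degree $k$, so the trace is \eqref{eq:cmult}.
\end{proof}

The next lemma shows that, in dimension one, coherence itself controls the long steps.

\begin{lemma}\label{lem:tail}
Let $d=1$ and let relaxation be coherent. For every $x\in\sM$ and $\epsilon>0$, the set $\{\gamma|y-x|>\epsilon\}$ contributes $O(\gamma^\infty)$ to $Z_\gamma(x)$.
\end{lemma}

\begin{proof}
Translate so that $x=0$. By symmetry, it suffices to treat $\gamma y>\epsilon$. We may assume that the support is unbounded above, so that $[0,\infty)\subset\sM$. We use the identity
\begin{equation}\label{eq:llr}
\log g(y|m')-\log g(y|m)=\int_m^{m'}(y-s)\,\eta'(s)\,\sd s,
\end{equation}
where $\eta'=1/V>0$. In particular, $g(y|m)$ increases as $m$ moves towards $y$.

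Fix $\beta\in(0,1/4]$ such that $\alpha_\beta$ and $\alpha_{2\beta}$ are coherent. For large $u$, write $m=(1-\beta)u+\beta y$ and split the integral $c(\beta)=Z_\beta(u)=\int g(y|m)\lambda(\sd y)$ into three parts.
\begin{itemize}
\item If $m>2u$, then $y>u$ and $m<2\beta y<y$. Hence $g(y|m)\le g(y|2\beta y)$.
\item If $m<u/2$, then $y<-u$ and $y<2\beta y<m$. Again $g(y|m)\le g(y|2\beta y)$.
\item If $u/2\le m\le2u$, then $|y-u|\le u/\beta$. By \eqref{eq:llr}, $g(y|m)\le g(y|u)e^{w(u)/\beta}$, where $w(u):=u\,(\eta(2u)-\eta(u/2))$.
\end{itemize}
Therefore
\[
c(\beta)\le e^{w(u)/\beta}+\int_{|y|>u}g(y|2\beta y)\,\lambda(\sd y).
\]
The integral vanishes as $u\to\infty$, because $Z_{2\beta}(0)<\infty$. Since $c(\beta)>1$ by \eqref{eq:mono}, we get $\liminf_{u\to\infty}w(u)>0$. By continuity, there is $\delta>0$ such that $s(\eta(4s)-\eta(s))\ge\delta$ for all $s\ge\epsilon$.

If $4\gamma\le\beta$ and $\gamma y>\epsilon$, then \eqref{eq:llr} yields
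\[
\log\frac{g(y|\beta y)}{g(y|\gamma y)}\ge\frac y2\big(\eta(4\gamma y)-\eta(\gamma y)\big)\ge\frac\delta{2\gamma}.
\]
The set $\{\gamma y>\epsilon\}$ thus contributes at most $c(\beta)e^{-\delta/(2\gamma)}$.
\end{proof}

Call a family \emph{quadratic} if the entries of $V$ are polynomials of degree at most two. Taking $H=vw^\top$ in \eqref{eq:a2} reduces the last sum to $\partial_v^2(w^\top Vw)$. Hence $a_2(\cdot\,;H)$ is constant for every $H$ if and only if the family is quadratic.

\begin{lemma}\label{lem:split}
After a linear transformation of $Y$, a quadratic family is a product of quadratic families, each of which satisfies
\begin{equation}\label{eq:ein}
\log\det\nabla^2\kappa(\eta)=\ell\,\kappa(\eta)+b^\top\eta+\text{const}
\end{equation}
for some $\ell\in\R$ and some vector $b$.
\end{lemma}

\begin{proof}
The third derivatives of $\kappa$ are
\begin{equation}\label{eq:k3}
\kappa_{ijk}=\sum_lV_{il}\,\partial V_{jk}/\partial m_l .
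\end{equation}
Thus $\partial\log\det V/\partial\eta_k=\sum_{i,j}(V^{-1})_{ij}\kappa_{ijk}=\sum_j\partial V_{jk}/\partial m_j$, which is affine in $m$. Write $\nabla_\eta\log\det V=b+Lm$. Differentiating again shows that $LV(m)$ is symmetric for all $m$. So $L$ is the product of a symmetric and a positive definite matrix, and it is diagonalisable over $\R$. A linear transformation of $Y$ conjugates $L$, so we may assume that $L$ is diagonal. Then $LV=VL$, and $V$ is block diagonal along the eigenspaces of $L$. Each block satisfies \eqref{eq:ein}, with $\ell$ the corresponding eigenvalue.
\end{proof}

\begin{lemma}\label{lem:inf}
If a quadratic family satisfies \eqref{eq:ein} with $\ell>0$, then $Z_\gamma(x)=\infty$ for all $x\in\sM$ and $\gamma\in(0,1)$.
\end{lemma}

\begin{proof}
Translate $Y$ so that $b=0$. Since $\det V$ is a polynomial, there is $C>0$ such that
\begin{equation}\label{eq:loggrowth}
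\kappa\le C\log(2+\|\nabla\kappa\|)\quad\text{on }\Theta.
\end{equation}
This forces $\Theta\ne\R^d$. Otherwise $\kappa$ is unbounded above, and we can follow the gradient of $\kappa$ at unit speed, for all time, from a point where $e^{\kappa/C}\ge4$. Along this path $\dot\kappa=\|\nabla\kappa\|\ge\frac12e^{\kappa/C}$, so $\kappa$ blows up in finite time, which is impossible.

Fix $x$ and $\gamma$. Let
\[
\psi(m):=\kappa(\eta(m))-\kappa(\eta(x))-x^\top(\eta(m)-\eta(x))\ge0
\]
be the Kullback--Leibler divergence $\mathrm{KL}(P_x\|P_m)$, and let $\psi_*(t):=\inf\{\psi(m):m\in\sM,\ \|m-x\|\ge t\}$. On a segment in $\Theta$ that ends at a boundary point, $\eta$ is bounded and $\|m\|\to\infty$ continuously. So \eqref{eq:loggrowth} gives $\psi_*(t)=O(\log t)$. Consequently, there is a constant $C_1\ge0$ such that
\[
\psi_*(t)\le\psi_*(\gamma t/2)+C_1
\]
for arbitrarily large $t$. For such a $t\ge1$, choose $m$ with $\|m-x\|\ge t$ and $\psi(m)\le\psi_*(t)+1$.

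Let $y$ be a point of the support with $\|y-x\|\ge t/2$, and put $m'=\alpha_\gamma(x,y)$. Then $\|m'-x\|\ge\gamma t/2$. By \eqref{eq:nef}, $\Lambda(z):=\log g(z|m')-\log g(z|m)$ extends to an affine function of $z\in\R^d$. It satisfies
\[
\Lambda(m')=\mathrm{KL}(P_{m'}\|P_m)\ge0,\qquad\Lambda(x)=\psi(m)-\psi(m')\le C_1+1.
\]
Since $\Lambda(m')=(1-\gamma)\Lambda(x)+\gamma\Lambda(y)$, we get $\Lambda(y)\ge-(C_1+1)/\gamma$. Therefore
\[
\int_{\|y-x\|\ge t/2}g(y|\alpha_\gamma(x,y))\,\lambda(\sd y)\ge e^{-(C_1+1)/\gamma}\,P_m(\|Y-x\|\ge t/2).
\]
Now $\E_m\|Y-x\|\ge\|m-x\|\ge t$ and, because $V$ is quadratic, $\E_m\|Y-x\|^2\le C_2\|m-x\|^2$. By the Paley--Zygmund inequality, the last probability is at least $1/(4C_2)$. The tails of the integral $Z_\gamma(x)$ do not tend to zero, so it diverges.
\end{proof}

It remains to identify the factors with $\ell\le0$. This is an auxiliary fact about quadratic families, for which we claim no novelty; see Letac \cite{Letac} for affine variance functions and Casalis \cite{Casalis} for the simple quadratic ones. We include a proof based on the curvature formula of toric geometry \cite{Abreu,Donaldson} and on the following classical results \cite{Helgason,Nomizu}.
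\begin{enumerate}[(a)]
\item A K\"ahler manifold with parallel curvature tensor is locally holomorphically isometric to a simply connected Hermitian symmetric space. The latter is a product of a flat factor, irreducible compact factors (with positive Ricci curvature) and irreducible noncompact factors (with negative Ricci curvature). A Killing field on a connected open subset extends to the whole space.
\item The complex dimension of an irreducible compact factor is at least the rank of its isometry group, with equality only for projective spaces. Indeed, in Cartan's list these pairs are $(pq,p+q-1)$ for Grassmannians, $(n(n+1)/2,n)$ for $n\ge2$, $(n(n-1)/2,n)$ and $(n,\lfloor n/2\rfloor+1)$ for $n\ge5$, $(16,6)$ and $(27,7)$.
\end{enumerate}

\begin{lemma}\label{lem:ident}
Let a quadratic family satisfy \eqref{eq:ein}. Up to an affine map, it is a product of Gaussian and Poisson families if $\ell=0$, and a product of multinomial families if $\ell<0$.
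\end{lemma}

\begin{proof}
On $\{z\in\mathbb C^d:\eta=z+\bar z\in\Theta\}$, consider the K\"ahler metric $V_{ij}$ with potential $\kappa(z+\bar z)$. By \eqref{eq:k3}, its Christoffel symbols are $\partial V_{ij}/\partial m_k$. Its curvature tensor, with the antiholomorphic index raised, therefore has the constant components $-\partial^2V_{ij}/\partial m_k\partial m_l$. All four indices are now holomorphic, so the covariant derivative vanishes in antiholomorphic directions. As the curvature tensor is real, it is parallel. By \eqref{eq:ein}, the Ricci tensor is $-\ell$ times the metric.

If $\ell=0$, the metric is flat by (a), so $V$ is affine. After an affine transformation, $0\in\sM$ and $V(m)=I+\sum_am_aW_a$. The constant term of \eqref{eq:k3} shows that $(W_i)_{jk}$ is fully symmetric. The linear term then shows that $W_aW_j$ is a symmetric matrix, so the $W_a$ commute. After a rotation, $V=\operatorname{diag}(1+w_im_i)$. The $i$th factor is Gaussian if $w_i=0$, and an affine image of the Poisson family otherwise.

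If $\ell<0$, the symmetric space in (a) is compact. The imaginary translations of $z$ give $d$ linearly independent commuting Killing fields, so its isometry group has rank at least $d$. By (b), the space is a product of projective spaces, and these fields span the Lie algebra of a maximal torus. After conjugation, this is the diagonal torus. Hence, on some open set, the inhomogeneous coordinates $\zeta_k$ satisfy $\log\zeta=Az+\text{const}$ for a real invertible matrix $A$.

The Fubini--Study potential is $\sum_jn_j\log(1+\sum_{k\in I_j}|\zeta_k|^2)$, where $n_j>0$ and the sets $I_j$ partition the coordinates. It is a function of $\eta$ with the same Hessian as $\kappa$. After an affine transformation of $Y$, we thus have, on an open set,
\[
e^{\kappa(\eta)}\propto\prod_j\Big(1+\sum_{k\in I_j}w_ke^{\eta_k}\Big)^{n_j},\qquad w_k>0.
\]
A component in the block $I_j$ has moment generating function $(1-p+pe^s)^{n_j}$ near $s=0$, with $0<p<1$. This function is analytic along the whole real axis. A moment generating function is singular at any finite endpoint of its interval of convergence, so it must be entire. This forces $n_j\in\mathbb N$, and each block is multinomial.
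\end{proof}

\subsection{Main proofs}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
The families in iii) are quadratic, so Lemma \ref{lem:suff} gives i) and the stated constants. Clearly i) implies ii). Assume ii). The family is quadratic, and Lemma \ref{lem:split} splits it into factors that satisfy \eqref{eq:ein}. The mass is the product of the positive masses of these factors, so Lemma \ref{lem:inf} rules out $\ell>0$. Lemma \ref{lem:ident} then gives iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
Sufficiency and the constants follow from Lemma \ref{lem:suff}. Conversely, let relaxation be coherent. By Lemmas \ref{lem:exp} and \ref{lem:tail}, $a_2(\cdot\,;1)$ is constant. Since $d=1$, we have $a_2(\cdot\,;H)=H^2a_2(\cdot\,;1)$, and Theorem \ref{thm:multi} applies.
\end{proof}

\end{document}
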